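# Sharp and measure-dependent rates for estimating an even spherical measure from its sine transform

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study the least squares estimator of an even measure of bounded mass on $S^{d-1}$, based on $k$ noisy values of its sine transform. For independent, centred, uniformly sub-Gaussian errors and arbitrary directions, the root mean square error of the fitted values is almost surely $O(k^{-d/(3d-1)})$. For Gaussian errors and regularly spread directions this order is minimax optimal. In that setting we also determine the mean square error at every individual measure by a packing number, up to a logarithmic factor and a term of order $1/k$. The worst order occurs exactly at the measures which are not singular. At a non-zero measure with finite support the mean square error has order $k^{-1}\log k$ for $d=2$, has order $k^{-1}\log\log k$ for $d=3$, and is $O(k^{-1})$ for $d\ge4$.

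*Keywords:* adaptation, directional distribution, least squares estimator, minimax rate, sine transform, spherical measure

*MSC 2020:* 62G08, 62M30, 52A22, 60D05

## 1. Introduction

The orientation of the fibers in a porous material is described by an even measure on the unit sphere. In Poisson cylinder models, counting intersections with test segments gives access to the sine transform of this measure. For this reason Hoffmann [11] introduced a least squares estimator based on $k$ noisy values of the transform. He bounded the root mean square error of the fitted values almost surely by $O(k^{-1/(2d+2)})$. For probability measures he obtained $O(k^{-1/(2d)})$, with an extra logarithm if $d=2$.

A better bound is implicit in the work of Gardner, Kiderlen and Milanfar. A sine transform is the support function of a zonoid, so Theorem 7.3 and Corollary 4.2 in [6] give every exponent below $(d+2)/(4d+2)$, and the exponent $2/5$ in the plane. The latter is optimal for planar support functions by Guntuboyina [9]. In Section 2.2 we obtain the exponent $d/(3d-1)$, which is larger than $(d+2)/(4d+2)$ for all $d\ge3$. In three dimensions it is $3/8$, compared with $1/8$ or $1/6$ in [11] and almost $5/14$ from [6].

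Our main result, in Section 2.3, concerns the error at a fixed measure. For Gaussian errors and regularly spread directions we bound it from above and below in terms of the caps that carry enough mass to be detected. It follows that the exponent $d/(3d-1)$ is optimal, and that the estimator adapts to the dimension of the support without any tuning. Measures with finite support are treated in Section 2.4. Section 3 specializes the results to fiber systems in $\mathbb R^3$.

The closest earlier results on adaptation are one-dimensional. Guntuboyina and Sen [10] and Bellec [1] proved nearly parametric bounds at piecewise affine functions in convex regression, and [10] also contains local minimax bounds at curved functions. Cai, Guntuboyina and Wei [3] constructed estimators of planar convex sets which adapt to polygons. A related effect for maximum likelihood in Gaussian and Poisson mixtures was found by Zhang and Volgushev [17].

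Our upper bounds at a fixed measure come from a smooth majorant of the noise, which plays the role of the dual certificates in super-resolution [4]. It is built with a stopping rule of the kind used by Birman and Solomyak [2]. The lower bound for the estimator uses Stein's identity for projections, as in Meyer and Woodroofe [13]. The proofs are collected in the Appendix.

## 2. Least squares estimator

### 2.1. Preliminaries and notation

Let $d\ge2$, let $\omega$ be the uniform probability measure on $S^{d-1}$, and put
$$n=d-1,\qquad \beta=\frac{d+1}2,\qquad \theta=\frac{d-1}{3d-1}.$$
The function $s(u,v)=\sqrt{1-\langle u,v\rangle^2}$ is a metric on pairs of antipodal points, since it is a multiple of the Euclidean distance between the matrices $uu^\top$ and $vv^\top$. We call $B(x,r)=\{v:s(x,v)\le r\}$ a *cap*. Caps are thus symmetric, and $\omega(B(x,r))$ has order $r^n$ for $r\le1$. The sine transform of a finite even signed measure $\nu$ is
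$$\mathbf S\nu(u)=\int s(u,v)\,\nu(\mathrm dv).$$

Throughout, $\mathcal M$ is either the set of even Borel measures of mass at most $\alpha$, or the set of even probability measures, in which case $\alpha=1$. For an unknown $\mu_0\in\mathcal M$ and given directions $v_i$ we observe
$$y_i=\mathbf S\mu_0(v_i)+X_i,\qquad i=1,\dots,k.$$
We write $(f,g)_k=k^{-1}\sum_{i\le k}f(v_i)g(v_i)$ and $|f|_k^2=(f,f)_k$, and use the same notation for vectors in $\mathbb R^k$. A least squares estimator $\hat\mu_k$ minimizes $|y-\mathbf S\mu|_k$ over $\mathcal M$. Its fitted values are the projection of $y$ onto a compact convex set. Hence
$$d_k=|\mathbf S\hat\mu_k-\mathbf S\mu_0|_k,\qquad R_k(\mu_0)=\mathbb E\,d_k^2$$
do not depend on the choice of the minimizer.

We use three conditions on the errors, each with a parameter $\sigma>0$.

* **(N1)** $\mathbb E(\sum_i a_iX_i)^2\le\sigma^2\sum_i a_i^2$ for all real $a_1,\dots,a_k$.
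* **(N2)** The $X_i$ are independent and centred, and $\mathbb E\exp(X_i^2/\sigma^2)\le2$.
* **(N3)** The $X_i$ are independent with distribution $N(0,\sigma^2)$.

Up to the value of $\sigma$, each condition implies the preceding one. Condition (N2) is the setting of [6], on which [11] relies.

The directions $v_1,\dots,v_k$ are called *regular*, with constant $\kappa\ge1$, if
$$\kappa^{-1}kr^n\le\#\{i\le k:v_i\in B(x,r)\}\le\kappa kr^n\quad\text{for all }x\text{ and }k^{-1/(d+1)}\le r\le1.$$
Even the smallest of these caps contain about $k^{2/(d+1)}$ directions. By Chernoff's inequality and a union bound, independent directions with a density bounded away from $0$ and $\infty$ are almost surely regular for all large $k$. In asymptotic statements, regularity is assumed for all large $k$ with a fixed $\kappa$.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$, $\alpha$, $\sigma$ and, where regularity is assumed, $\kappa$. We write $a_k\asymp b_k$ if $a_k/b_k$ lies between two positive constants for large $k$. These two constants may also depend on $\mu_0$.

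### 2.2. Rate of convergence

The first result strengthens Corollaries 1 and 3 in [11].

**Theorem 1.** *Assume (N2). For arbitrary directions and every $\mu_0\in\mathcal M$,*
$$\mathbb P\big(d_k>Ck^{-d/(3d-1)}\big)\le2\exp(-k^\theta).$$
*In particular, almost surely $d_k\le Ck^{-d/(3d-1)}$ for all large $k$.*

### 2.3. The error at a fixed measure

A cap $B(x,r)$ with $0<r\le1$ is *heavy* for $\mu$ if
$$r^\beta\mu(B(x,r))\ge k^{-1/2}.$$
A family of caps $B(x_i,r_i)$ is *separated* if the caps $B(x_i,3r_i)$ are pairwise disjoint. Let $P_k(\mu)$ be the largest size of a separated family of heavy caps. Let $P_k(\mu,r)$ be the same number when all radii equal $r$, and put
$$T_k(\mu)=\sum_{j\ge0}P_k(\mu,2^{-j}).$$

**Theorem 2.** *Let the directions be regular and let $\mu_0\in\mathcal M$.*

(a) *Under (N1), $\;kR_k(\mu_0)\le C(1+T_k(\mu_0))$.*

(b) *Under (N3), $\;kR_k(\mu_0)\ge cP_k(\mu_0)-C$.*

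(c) *Under (N3), every estimator $\tilde f$ of the sine transform satisfies*
$$\sup\Big\{k\,\mathbb E_\mu|\tilde f-\mathbf S\mu|_k^2:\ \mu\in\mathcal M,\ \tfrac12\mu_0\le\mu\le\tfrac32\mu_0\Big\}\ge cP_k(\mu_0)-C.$$

The count in the upper bound exceeds the one in the lower bounds by at most a logarithmic factor.

**Lemma 1.** *For $\mu\in\mathcal M$ we have $T_k(\mu)\le Ck^\theta$ and*
$$T_k(\mu)\le CP_k(\mu)\log\big(2+k^\theta/P_k(\mu)\big),$$
*where the right-hand side is read as $0$ if $P_k(\mu)=0$.*

In the following cases no logarithm is lost.

**Corollary 1.** *Assume (N3) and let the directions be regular.*

(a) *Both $\sup_{\mu\in\mathcal M}R_k(\mu)$ and the minimax risk $\inf_{\tilde f}\sup_{\mu\in\mathcal M}\mathbb E_\mu|\tilde f-\mathbf S\mu|_k^2$ have order $k^{-2d/(3d-1)}$.*

(b) *If $\mu_0$ is singular with respect to $\omega$, then $R_k(\mu_0)=o(k^{-2d/(3d-1)})$. Otherwise $R_k(\mu_0)\asymp k^{-2d/(3d-1)}$.*

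(c) *Let $\mu_0\ne0$ and $0<q\le d-1$. Suppose that, as $r\to0$, the support of $\mu_0$ can be covered by $O(r^{-q})$ caps of radius $r$, and $\sup_x\mu_0(B(x,r))=O(r^q)$. Then*
$$R_k(\mu_0)\asymp k^{-(d+1+q)/(d+1+2q)}.$$

### 2.4. Measures with finite support

If $\mu_0$ has finite support, then $P_k(\mu_0)$ is bounded, and Theorem 2 gives $R_k(\mu_0)=O(k^{-1}\log k)$. Whether this is sharp depends on the dimension.

**Theorem 3.** *Assume (N3) and let the directions be regular. If $\mu_0\in\mathcal M$ is non-zero and has finite support, then*
$$R_k(\mu_0)\asymp\frac{\log k}{k}\quad(d=2),\qquad R_k(\mu_0)\asymp\frac{\log\log k}{k}\quad(d=3),\qquad R_k(\mu_0)=O\Big(\frac1k\Big)\quad(d\ge4).$$

In particular, $T_k$ cannot be replaced by $P_k$ in Theorem 2(a) if $d\le3$.

### 2.5. Strong consistency

For regular directions, the consistency result of [11] in the Prohorov metric $d_P$ can be made quantitative.

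**Corollary 2.** *Assume (N2) and let the directions be regular. Then almost surely*
$$d_P(\hat\mu_k,\mu_0)=O\big(k^{-d/((d+1)(3d-1))}\big).$$

We do not claim that this last exponent is optimal.

## 3. Directional distributions of cylinder processes

Consider a stationary Poisson process of circular cylinders in $\mathbb R^3$, or its Boolean model, with radii independent of the directions and with directional distribution $\mu_0$. By Theorem 1 in [11], the mean number of intersections with a segment of fixed length and direction $u$ is an affine function of $\mathbf S\mu_0(u)$.

Suppose that the resulting measurements of $\mathbf S\mu_0$ are taken in regular directions and satisfy (N3). This is a modelling assumption, which we do not derive from the process. Then Section 2 gives the following exact orders.

| Directional distribution | Order of $R_k(\mu_0)$ |
|---|---|
| non-zero absolutely continuous part | $k^{-3/4}$ |
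| fibers parallel to a plane, with bounded angular density | $k^{-5/6}$ |
| finitely many fiber directions | $k^{-1}\log\log k$ |

The same estimator achieves all three. The first two orders remain upper bounds under (N1), which allows correlated and heavy-tailed errors.

## Appendix. Proofs

Put $\delta=k^{-1/2}$ and $\rho=k^{-1/(d+1)}$, and let $J$ be the largest integer with $2^{-J}\ge\rho$. We often use
$$\rho^\beta=\delta,\qquad \beta=1+n/2=d-n/2.$$
The Euclidean norm is denoted by $\|\cdot\|$ and the covariant derivative by $\nabla$. Only derivatives of order bounded in terms of $d$ occur.

Let $\|F\|_{H^m}^2=\sum_l(1+l)^{2m}\|F^{(l)}\|_{L^2}^2$, where $F^{(l)}$ is the spherical harmonic component of degree $l$ of a function or measure $F$. For integers $m\ge0$ this norm is equivalent to $\sum_{i\le m}\|\nabla^iF\|_{L^2}$. Moreover $|\int F\,\mathrm d\nu|\le\|F\|_{H^d}\|\nu\|_{H^{-d}}$. For smooth $F$ and $0<r\le1$, the rescaled Sobolev inequality reads
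$$\sup_{B(x,r)}|\nabla^mF|^2\le C\sum_{i=0}^nr^{2i-n}\int_{B(x,2r)}|\nabla^{m+i}F|^2\,\mathrm d\omega.\tag{A.1}$$
Applying $|\langle F_i,F_j\rangle_{H^d}|\le\|F_i\|_{H^{d+1}}\|F_j\|_{H^{d-1}}$ for $i\le j$, we also see that
$$\|F_j\|_{H^m}\le a_j2^{j(m-d)}\ \text{ for }m=d\pm1\text{ and all }j\quad\Longrightarrow\quad\Big\|\sum_jF_j\Big\|_{H^d}^2\le3\sum_ja_j^2.\tag{A.2}$$

A *cutoff* at scale $r\le1$ is a function $\chi(s(x,\cdot)^2/r^2)$, where $\chi$ is a fixed smooth function with compact support and values in $[0,1]$. It is smooth and even, and its $m$th derivatives are $O(r^{-m})$.

Choose a smooth $\eta\ge0$ supported in $[1/2,2]$ with $\sum_{j\ge0}\eta(2^jt)=1$ for $0<t\le1$. The kernels $s_j=s\,\eta(2^js)$ are smooth and symmetric, their sum is $s$, and
$$|\nabla_v^ms_j(u,v)|\le C2^{j(m-1)}\,\mathbf 1\{2^{-j-1}<s(u,v)<2^{1-j}\}.\tag{A.3}$$
Let $s^{[r]}=\sum_{2^{-j}\ge r}s_j$. Then $0\le s-s^{[r]}\le2r\,\mathbf 1\{s\le2r\}$. For regular directions and $\rho\le r\le1$ this gives
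$$\|(s-s^{[r]})(\cdot,x)\|_{L^2}+|(s-s^{[r]})(\cdot,x)|_k\le Cr^\beta.\tag{A.4}$$
Finally, since the fitted values are a projection onto a convex set,
$$d_k^2\le(X,\mathbf S\hat\mu_k-\mathbf S\mu_0)_k.\tag{A.5}$$

**Proof of Theorem 1.** For $\mu\in\mathcal M$ let $f_j=\int s_j(\cdot,v)\,\mu(\mathrm dv)$. By (A.3), $\|\nabla^mf_j\|_{L^1}\le C2^{j(m-d)}$. Thus for each $l\ge0$,
$$\Big\|\sum_{j>l}f_j\Big\|_{L^1}\le C2^{-ld},\qquad\Big\|\sum_{j\le l}f_j\Big\|_{W^{d+1,1}}\le C2^l.$$
Cover the sphere by finitely many coordinate balls $\Omega\subset\mathbb R^n$. On each of them, these bounds say that $\mathbf S\mathcal M$ is bounded in the Besov space $B^d_{1,\infty}=(L^1,W^{d+1,1})_{d/(d+1),\infty}$.

For $a>n$, the unit ball of $B^a_{1,\infty}(\Omega)$ has $t$-entropy $O(t^{-n/a})$ in the supremum norm (see Section 3.3 in [5]; the method goes back to [2]). Hence the $t$-entropy of $\mathbf S\mathcal M$ with respect to $|\cdot|_k$ is at most $Ct^{-n/d}$.

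Let $\mathcal H_t=\{h\in\mathbf S\mathcal M-\mathbf S\mu_0:|h|_k\le t\}$. If $d_k>t$, then by convexity and (A.5) some $h\in\mathcal H_t$ satisfies $(X,h)_k>t^2$. On the other hand, the process $h\mapsto(X,h)_k$ has sub-Gaussian increments with respect to $C\delta|\cdot|_k$. By the tail form of Dudley's inequality (Theorem 8.1.6 in [16]), with probability at least $1-2e^{-u^2}$,
$$\sup_{h\in\mathcal H_t}(X,h)_k\le C\delta\big(t^{1-n/(2d)}+ut\big).$$
For $t=Mk^{-d/(3d-1)}$ and $u=k^{\theta/2}$ the right-hand side equals $Ct^2(M^{-(3d-1)/(2d)}+M^{-1})$. This is less than $t^2$ for a large constant $M$. The last assertion follows from the Borel–Cantelli lemma. $\square$

From now on the directions are regular. We need four lemmas. The first combines the multiplier approach to stability (cf. [12]) with a sampling inequality (cf. [14]).

**Lemma 2.** *Every finite even signed measure $\nu$ satisfies $\|\nu\|_{H^{-d}}\le C(|\mathbf S\nu|_k+\delta\|\nu\|_{TV})$.*

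**Proof.** On harmonics of even degree $l$, the transform $\mathbf S$ acts as multiplication by a non-zero number whose modulus has order $(1+l)^{-d}$. For $d=2$ this number is $2/(\pi(1-l^2))$. For $d\ge3$, $\mathbf S$ is a multiple of the composition of the cosine and Funk transforms (Theorem 5.5 in [15]). Their even multipliers are non-zero, of orders $l^{-(d+2)/2}$ and $l^{-(d-2)/2}$ (Section 3.4 in [8]). Therefore $\|\nu\|_{H^{-d}}\le C\|\mathbf S\nu\|_{L^2}$.

Let $g=\int s^{[\rho]}(\cdot,v)\,\nu(\mathrm dv)$. By (A.3), $\|g\|_{H^d}\le C\sum_{j\le J}2^{j(d-\beta)}\|\nu\|_{TV}$. Together with (A.4) this yields
$$\|\mathbf S\nu-g\|_{L^2}+|\mathbf S\nu-g|_k+\rho^d\|g\|_{H^d}\le C\delta\|\nu\|_{TV}.$$
It remains to show that $\|g\|_{L^2}\le C(|g|_k+\rho^d\|g\|_{H^d})$.

Cover the sphere by caps $B$ of radius $\rho$ with $\rho$-separated centres. Since $g$ is even, on each such cap
$$g^2\le\frac{2}{\#\{i:v_i\in B\}}\sum_{v_i\in B}g(v_i)^2+C\rho^2\sup_B|\nabla g|^2.$$
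We integrate over $B$ and sum, using regularity, (A.1) and bounded overlap. This gives
$$\|g\|_{L^2}\le C|g|_k+C\sum_{m=1}^d\rho^m\|g\|_{H^m}.$$
For every $\varepsilon>0$, the harmonic expansion shows that $\rho^m\|g\|_{H^m}\le\varepsilon\|g\|_{L^2}+C_\varepsilon\rho^d\|g\|_{H^d}$ for $1\le m\le d$. A small $\varepsilon$ finishes the proof. $\square$

The noise enters through
$$Z(v)=(X,s(\cdot,v))_k,\qquad Z_j(v)=(X,s_j(\cdot,v))_k,\qquad\xi_l(x)=\sum_{j\ge l}\sup_{B(x,2^{-l})}|Z_j|.$$

**Lemma 3.** *If $U$ is a smooth, possibly random function with $U\ge Z$, then*
$$(X,\mathbf S\hat\mu_k-\mathbf S\mu_0)_k\le C\|U\|_{H^d}(d_k+\delta)+\int(U-Z)\,\mathrm d\mu_0,\tag{A.6}$$
$$d_k^2\le C\Big(\delta^2+\|U\|_{H^d}^2+\int(U-Z)\,\mathrm d\mu_0\Big).\tag{A.7}$$

**Proof.** The left-hand side of (A.6) equals $\int Z\,\mathrm d(\hat\mu_k-\mu_0)$. Since $\hat\mu_k\ge0$, it is at most $\int U\,\mathrm d(\hat\mu_k-\mu_0)+\int(U-Z)\,\mathrm d\mu_0$. Lemma 2 gives (A.6), and (A.5) then gives (A.7). $\square$

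**Lemma 4.** *Under (N1), for all $x$ and $0\le l\le J+1$,*
$$\mathbb E\sup_{B(x,2^{-l})}|\nabla^mZ_l|^2\le C\delta^22^{2l(m-\beta)},\qquad\mathbb E\,\xi_l(x)^2\le C\delta^22^{-2l\beta}.$$

**Proof.** For every $j\ge0$ and every $z$, (A.1), (A.3) and (N1) give
$$\mathbb E\sup_{B(z,2^{-j})}|\nabla^mZ_j|^2\le Ck^{-2}2^{2j(m-1)}\,\#\{i:v_i\in B(z,2^{2-j})\}.$$
The first claim follows by regularity.

For $j\ge l$, cover $B(x,2^{-l})$ by caps $B(z,2^{-j})$ whose centres lie in it and are $2^{-j}$-separated. The caps $B(z,2^{2-j})$ have bounded overlap and lie in $B(x,5\cdot2^{-l})$. Hence
$$\mathbb E\sup_{B(x,2^{-l})}|Z_j|^2\le C\delta^22^{-2j}2^{-ln}.$$
Minkowski's inequality gives the second claim. $\square$

**Lemma 5.** *There is a constant $M_0\ge1$ with the following property. Let $B(x_i,r_i)$ be a separated family of caps that are heavy for $\mu_0$, with $r_i\ge M_0\rho$. Let $\tau_i$ be even probability measures on $B(x_i,2r_i)$, and put $e_i=r_i^{-\beta}\mathbf S\tau_i$. Then $|\sum_ia_ie_i|_k\ge c\|a\|$ for all real vectors $a$.*

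**Proof.** Take cutoffs $\psi_i$ equal to $1$ on $B(x_i,2r_i)$ and supported in $B(x_i,3r_i)$. Put $F=\sum a_ir_i^\beta\psi_i$ and $\nu=\sum a_ir_i^{-\beta}\tau_i$. The supports are disjoint, so $\int F\,\mathrm d\nu=\|a\|^2$ and $\|F\|_{H^d}\le C\|a\|$. By Lemma 2,
$$\|a\|\le C(|\mathbf S\nu|_k+\delta\|\nu\|_{TV}).$$
The numbers $\delta r_i^{-\beta}$ are at most $M_0^{-\beta}$, and by heaviness their sum is at most $\alpha$. Thus $\delta\|\nu\|_{TV}\le(\alpha M_0^{-\beta})^{1/2}\|a\|$. This term can be absorbed if $M_0$ is large. $\square$

**Proof of Theorem 2(a).** For $0\le j\le J+1$ let $\Lambda_j$ be a maximal $2^{-j-2}$-separated set. By normalizing cutoffs we obtain a smooth partition of unity $(\varphi_{j,x})_{x\in\Lambda_j}$ with supports in $B(x,2^{-j-1})$ and $m$th derivatives $O(2^{jm})$. Let $\psi_{j,x}$ be a cutoff equal to $1$ on $B(x,2^{-j-1})$ and supported in $B(x,2^{-j})$.

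For $j\le J$ let $\Gamma_j$ consist of the $x\in\Lambda_j$ for which $B(x,2^{-j})$ is heavy, and let $\Gamma_{J+1}=\emptyset$. Put $E_0=\Lambda_0\setminus\Gamma_0$. For $j\ge1$ let $E_j$ consist of the points of $\Lambda_j\setminus\Gamma_j$ within distance $2^{1-j}$ of $\Gamma_{j-1}$.

Each cap $B(x,3\cdot2^{-j})$ with $x\in\Lambda_j$ meets boundedly many others of this form. So greedy selection gives $\#\Gamma_j\le CP_k(\mu_0,2^{-j})$. Also $\#E_0\le C$ and $\#E_j\le C\,\#\Gamma_{j-1}$. Hence
$$\sum_j(\#\Gamma_j+\#E_j)\le C(1+T_k(\mu_0)).$$

Define
$$V=\sum_j\sum_{x\in\Gamma_j}\varphi_{j,x}Z_j,\qquad W=\sum_j\sum_{x\in E_j}\xi_j(x)\psi_{j,x},\qquad U=V+W.$$
Fix $v$, and let $l\le J+1$ be the first index with $\sum_{x\in\Gamma_l}\varphi_{l,x}(v)<1$. Then $v\in B(x,2^{-l-1})$ for some $x\in\Lambda_l\setminus\Gamma_l$. If $l\ge1$, then $v$ is also within distance $2^{-l}$ of $\Gamma_{l-1}$. In all cases $x\in E_l$, and
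$$|Z(v)-V(v)|\le\sum_{j\ge l}|Z_j(v)|\le\xi_l(x)\le W(v).$$
Thus $0\le U-Z\le2W$.

Let $U_j$ be the sum of the terms of level $j$ in $V$ and $W$. By Lemma 4, the product rule and bounded overlap,
$$\mathbb E\|U_j\|_{H^m}^2\le C\delta^2(\#\Gamma_j+\#E_j)\,2^{2j(m-d)},\qquad m=d\pm1.$$
So (A.2) gives $\mathbb E\|U\|_{H^d}^2\le C\delta^2(1+T_k(\mu_0))$. Lemma 4 also gives
$$\mathbb E\int(U-Z)\,\mathrm d\mu_0\le C\delta\sum_{j=0}^{J+1}\sum_{x\in E_j}2^{-j\beta}\mu_0(B(x,2^{-j})).\tag{A.8}$$
For $j\le J$ each summand is less than $\delta$, because the cap is not heavy. The summands with $j=J+1$ add up to at most $C\delta$, by bounded overlap. Now apply (A.7). $\square$

**Proof of Theorem 2(b).** Let $M\ge M_0$ be a constant to be chosen. From a separated family of $P_k(\mu_0)$ heavy caps we remove those of radius less than $M\rho$. Each removed cap has mass at least $M^{-\beta}$. There remain caps $B(x_i,r_i)$, $i=1,\dots,p$, with
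$$p\ge P_k(\mu_0)-\alpha M^\beta.$$

*Step 1: a deterministic subspace.* Let $\rho\le r\le1$ and $x\in B(z,r)$. By evenness we may assume $\langle x,z\rangle\ge0$. Expand $s^{[r]}(\cdot,x)$ to degree $d-1$ in the normal coordinates of $x$ about $z$. By (A.3) and regularity, the remainder has $|\cdot|_k$-norm at most
$$Cr^d\sum_{2^{-j}\ge r}2^{j(d-\beta)}\le Cr^\beta.$$
In view of (A.4), all $s(\cdot,x)$ with $x\in B(z,r)$ lie within $Cr^\beta$ of one subspace of $\mathbb R^k$ of bounded dimension.

Cover each $B(x_i,2r_i)$ by $CM^n$ caps of radius $r_i/M$, and let $L$ be the sum of all the corresponding subspaces. Then $\dim L\le CM^np$. For every choice of the $\tau_i$ in Lemma 5, the $|\cdot|_k$-distance from $e_i$ to $L$ is at most $CM^{-\beta}$.

Let $N$ be any subspace of the span of such vectors $e_i$, with an orthonormal basis $h_m=\sum_ia_{im}e_i$. By Lemma 5 the matrix $(a_{im})$ has operator norm at most $C$. Therefore
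$$\sum_m\operatorname{dist}(h_m,L)^2\le C\sum_i\operatorname{dist}(e_i,L)^2\le CM^{-2\beta}p.$$
So far the constants do not depend on $M$. We fix $M$ so that the last bound is at most $p/2$. For the orthogonal projections $Q_L$ and $Q_N$ this means
$$\operatorname{tr}(Q_LQ_N)\ge\dim N-p/2.\tag{A.9}$$

*Step 2: caps missed by the estimator.* Let $I=\{i:\hat\mu_k(B(x_i,2r_i))=0\}$. Take cutoffs $\psi_i$ equal to $1$ on $B(x_i,r_i)$ and supported in $B(x_i,2r_i)$, and put $F=\sum_{i\in I}r_i^\beta\psi_i$. By heaviness and Lemma 2,
$$\delta\,\#I\le\int F\,\mathrm d(\mu_0-\hat\mu_k)\le C(\#I)^{1/2}(d_k+\delta).$$
Hence $\#I\le C(1+kd_k^2)$.

*Step 3: the derivative of the projection.* Let $\Pi$ be the projection of $\mathbb R^k$ onto the set of vectors $(\mathbf S\mu(v_i))_i$, $\mu\in\mathcal M$. It is Lipschitz and is the gradient of a convex function. So for almost all $y$ the derivative $D\Pi(y)$ exists and is symmetric and positive semidefinite.

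Fix such a $y$. For $i\notin I$ let $\tau_i$ be the normalized restriction of $\hat\mu_k$ to $B(x_i,2r_i)$, and put
$$N=\Big\{\sum_{i\notin I}a_ie_i:\ \sum_{i\notin I}a_ir_i^{-\beta}=0\Big\}.$$
By Lemma 5, $\dim N\ge p-\#I-1$. For $h=\sum a_ie_i\in N$ and small $|t|$, the measure $\hat\mu_k+t\sum a_ir_i^{-\beta}\tau_i$ belongs to $\mathcal M$. Hence $y-\Pi(y)$ is orthogonal to $h$, and the variational characterization of $\Pi$ gives $\Pi(y+th)=\Pi(y)+th$.

Thus $D\Pi(y)$ is the identity on $N$, and $D\Pi(y)-Q_N$ is positive semidefinite. By (A.9) and Step 2,
$$\operatorname{tr}(Q_LD\Pi(y))\ge p/2-C(1+kd_k^2).$$
Since $L$ is deterministic, Gaussian integration by parts gives
$$\sigma^2\,\mathbb E\operatorname{tr}(Q_LD\Pi(y))=\mathbb E\langle Q_LX,\Pi(y)-\mathbf S\mu_0\rangle\le\sigma\big(\dim L\cdot kR_k(\mu_0)\big)^{1/2}.$$
Consequently $p/2\le C(1+kR_k)+C(p\,kR_k)^{1/2}$. This implies $p\le C(1+kR_k)$. $\square$

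**Proof of Theorem 2(c).** Take the $p$ caps from the preceding proof, ordered so that $r_1\ge r_2\ge\cdots$. We may assume $p\ge2$. Let $\tau_i$ now be the normalized restriction of $\mu_0$ to $B(x_i,r_i)$, so that $\delta r_i^{-\beta}\tau_i\le\mu_0$. For $p'=\lfloor p/2\rfloor$ and $a\in[-\frac12,\frac12]^{p'}$ put
$$\mu_a=\mu_0+\delta\sum_{m=1}^{p'}a_mr_{2m-1}^{-\beta}(\tau_{2m-1}-\tau_{2m}).$$
These measures have the same mass as $\mu_0$ and lie between $\frac12\mu_0$ and $\frac32\mu_0$. Under $\mu_a$ we observe $y=\mathbf S\mu_0+Aa+X$ for a fixed matrix $A$. By Lemma 5, all eigenvalues $\lambda_m$ of $A^\top A$ are at least $c$.

After an orthogonal projection we may assume $\tilde f=\mathbf S\mu_0+A\tilde a$. Give $a$ the prior density $\prod_m2\cos^2(\pi a_m)$, whose information matrix is $4\pi^2\mathrm{Id}$. The multivariate van Trees inequality (see [7]) states that
$$\mathbb E(\tilde a-a)(\tilde a-a)^\top\succeq(\sigma^{-2}A^\top A+4\pi^2\mathrm{Id})^{-1}.$$
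Hence the Bayes risk satisfies
$$k\,\mathbb E|\tilde f-\mathbf S\mu_a|_k^2\ge\sum_m\frac{\lambda_m}{\sigma^{-2}\lambda_m+4\pi^2}\ge cp'.\qquad\square$$

**Proof of Lemma 1.** Comparing volumes and masses, we get
$$P_k(\mu,r)\le\min\{Cr^{-n},\ \alpha r^\beta/\delta\}.\tag{A.10}$$
Define the real number $j_*$ by $2^{j_*}=k^{1/(3d-1)}$. At $r=2^{-j_*}$ both $r^{-n}$ and $r^\beta/\delta$ equal $k^\theta$. Since $n,\beta\ge1$,
$$P_k(\mu,2^{-j})\le\min\{P_k(\mu),\ Ck^\theta2^{-|j-j_*|}\}.\tag{A.11}$$
Summing over $j$ proves both assertions. $\square$

**Proof of Corollary 1.** Suppose that $0\ne\mu_1\le\mu_0$ and that $\mu_1$ satisfies the hypotheses of (c). Constants may now depend on $\mu_1$. A maximal $r$-separated subset of the support of $\mu_1$ has $m\le Cr^{-q}$ points, and the caps of radius $r$ about them cover the support.

Those of these caps with $\mu_1$-mass at least $\mu_1(S^{d-1})/(2m)$ carry at least half of the mass. So there are at least $cr^{-q}$ of them, and a fixed proportion of them forms a separated family. They are heavy if $r^{q+\beta}=C\delta$ with $C$ large. Hence, for large $k$,
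$$P_k(\mu_0)\ge ck^{q/(d+1+2q)}.\tag{A.12}$$

In (c) we also have $P_k(\mu_0,r)\le Cr^{-q}$. With (A.10) this gives $T_k(\mu_0)\le Ck^{q/(d+1+2q)}$, so (c) follows from Theorem 2.

If $\mu_0$ has a non-zero absolutely continuous part $f\omega$, then (A.12) applies with $\mu_1=\min(f,1)\,\omega$ and $q=n$. It gives $P_k(\mu_0)\ge ck^\theta$. Since $1-\theta=2d/(3d-1)$, Theorem 2 and Lemma 1 prove (a) and the second assertion of (b).

Finally, let $\mu_0$ be singular and fix $K>0$. By (A.11), the levels with $|j-j_*|>K$ contribute at most $C2^{-K}k^\theta$ to $T_k(\mu_0)$. At the other levels, every point $v$ of a heavy cap of radius $r=2^{-j}$ satisfies $\mu_0(B(v,2r))\ge c_Kr^n$. By the differentiation theorem for singular measures, the $\omega$-measure of the set of such $v$ tends to $0$ as $r\to0$. Thus $P_k(\mu_0,r)=o(r^{-n})=o(k^\theta)$ at these levels. Letting $K\to\infty$ gives $T_k(\mu_0)=o(k^\theta)$, and Theorem 2(a) applies. $\square$

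**Proof of Theorem 3.** Constants may depend on $\mu_0$, and $k$ is large. Let $\ell_k$ be $\log k$, $\log\log k$ or $1$ according as $d=2$, $d=3$ or $d\ge4$. We construct $U\ge Z$ with
$$\mathbb E\|U\|_{H^d}^2\le C\delta^2\ell_k,\qquad\mathbb E\int(U-Z)\,\mathrm d\mu_0\le C\delta^2.\tag{A.13}$$
By (A.7) this proves the upper bounds.

*Step 1: the majorant for $d=2$.* We take $U$ from the proof of Theorem 2(a). The first bound holds because $T_k(\mu_0)\le C\log k$. A cap of radius $2^{-j}$ and positive mass is heavy unless $j\ge J-C$. So only the levels $j\ge J-C$ contribute to (A.8), which gives the second bound.

*Step 2: the majorant for $d\ge3$.* It suffices to find, for each pair $\pm x$ of atoms, a function $U_x\ge Z$ which satisfies the first bound in (A.13) and has $\mathbb E(U_x-Z)(\pm x)\le C\delta^2$. We then put $U=\sum_x\zeta_xU_x$, where $(\zeta_x)$ is a fixed smooth partition of unity with $\zeta_x(\pm x)=1$.

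Fix $x$ and put $Y_l=Z_0+\dots+Z_l$. For a smooth even $F$ let
$$F^\flat(v)=F(x)+\langle v,x\rangle\langle v,\nabla F(x)\rangle.$$
This even polynomial has the same value and gradient as $F$ at $\pm x$, and its Hessian on the sphere vanishes there. Given $v$, let $l$ be the largest integer in $[0,J]$ with $s(v,x)\le2^{-l}$. We write
$$Z-Y_J^\flat=(Y_l-Y_l^\flat)+(Z-Y_l)-(Y_J-Y_l)^\flat.$$
Apply Taylor's formula to the first term, and note that $s(v,x)>2^{-l-1}$ if $l<J$. This gives
$$|Z-Y_J^\flat|(v)\le C_1\big(|\nabla^2Y_l(x)|+b_l\big)s(v,x)^2+\xi_J(x),\tag{A.14}$$
where $C_1$ is a constant and
$$b_l=2^{-l}\sum_{j\le l}\sup_{B(x,2^{-j})}\big(|\nabla Z_j|+|\nabla^3Z_j|\big)+4^l\xi_l(x)+2^l\sum_{l<j\le J}|\nabla Z_j(x)|.$$
Let $A_l=C_1\max_{i\le l}(|\nabla^2Y_i(x)|+b_i)$. By (A.14),
$$U_x=Y_J^\flat+\xi_J(x)+s(\cdot,x)^2w$$
majorizes $Z$ whenever $w\ge A_l$ on $B(x,2^{-l})$ for all $l\le J$.

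At $\pm x$ we have $U_x-Z\le2\xi_J(x)$, and by Lemma 4 this has mean at most $C\delta^2$. Since $\beta>1$, the same lemma gives $\mathbb E\|Y_J^\flat+\xi_J(x)\|_{H^d}^2\le C\delta^2$. It remains to choose $w$.

If $d\ge4$, then $\beta\ge5/2$, and Lemma 4 gives $\mathbb E(|\nabla^2Z_l(x)|^2+b_l^2)\le C\delta^22^{-l}$. Hence $\mathbb EA_J^2\le C\delta^2$, and we take $w=A_J$.

If $d=3$, then $\beta=2$ and $\mathbb E(|\nabla^2Z_l(x)|^2+b_l^2)\le C\delta^2$. By (A.3), the centred tensors $\nabla^2Z_j(x)$ with $j$ of a fixed parity depend on disjoint sets of errors, so they are independent. Doob's inequality, applied to each parity, and the bound $\max_{i\le l}b_i^2\le\sum_{i\le l}b_i^2$ give
$$\mathbb EA_l^2\le C\delta^2(l+1).$$
With cutoffs $\psi_i$ equal to $1$ on $B(x,2^{-i})$ and supported in $B(x,2^{1-i})$, put
$$w=\sum_{i=0}^J\frac{2A_{\min(2i,J)}}{i+1}\,\psi_i.$$
On $B(x,2^{-l})$ the terms with $l/2\le i\le l$ add up to at least $A_l$. Since $\|s(\cdot,x)^2\psi_i\|_{H^m}\le C2^{i(m-3)}$, (A.2) gives
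$$\mathbb E\|s(\cdot,x)^2w\|_{H^3}^2\le C\delta^2\sum_{i=0}^J\frac1{i+1}\le C\delta^2\log\log k.$$
This proves (A.13).

*Step 3: splitting an atom.* Let $d\in\{2,3\}$ and fix a pair $\pm x$ of atoms. For $t=2^{-l}$, let $\nu_l$ be the uniform probability measure on the points at angle $t$ from $\pm x$, minus the even probability measure on $\{\pm x\}$. Put $g_l=\mathbf S\nu_l$. We find an index set $\mathcal I$ with $\#\mathcal I\asymp\ell_k$ and weights $w_l>0$ such that the functions $h_l=w_lg_l$ satisfy
$$\sum_{l\in\mathcal I}w_l\le\frac C\delta,\qquad|h_l|_k\ge c,\qquad\sum_{l'\in\mathcal I}|(h_l,h_{l'})_k|\le C\quad(l\in\mathcal I).\tag{A.15}$$
Below, $l_0$ is a large constant.

Let $d=2$, and let $\phi\in[0,\pi/2]$ be the angle between $v$ and $\pm x$. Then
$$g_l(v)=(\cos t-1)\sin\phi+\max\{0,\sin(t-\phi)\}.$$
Thus $|g_l|\le t^2+t\mathbf 1_{B(x,t)}$, and $g_l\ge t/4$ on $B(x,t/4)$ if $l\ge l_0$. Take $\mathcal I=\{l_0,\dots,J-2\}$ and $w_l=2^{3l/2}$. Regularity gives $|h_l|_k\ge c$ and $|(h_l,h_{l'})_k|\le C2^{-|l-l'|/2}$, so (A.15) holds.

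Let $d=3$ and write $s=s(v,x)$. We always have $|g_l|\le t$. The spherical Laplacian of $s(v,\cdot)$ at $x$ is $(1-2s^2)/s$, so for $s\ge4t$ Taylor's formula gives
$$g_l(v)=\frac{t^2(1-2s^2)}{4s}+O\Big(\frac{t^3}{s^2}\Big).$$
Hence $|g_l|\le Ct^2/(s+t)$ everywhere, and $g_l\ge ct^2/s$ for $Ct\le s\le1/2$. By regularity, $B(x,2\kappa r)\setminus B(x,r)$ contains at least $kr^2$ directions if $\rho\le r\le1/(2\kappa)$. Summing over annuli, we obtain for $l_0\le l\le l'\le J$
$$|g_l|_k^2\ge c\,l\,16^{-l},\qquad|(g_l,g_{l'})_k|\le C\,l\,4^{-l-l'}.$$
Let $\mathcal I$ be the set of powers of two in $[l_0,J]$, and let $w_l=4^ll^{-1/2}$. Then $|(h_l,h_{l'})_k|\le C(l/l')^{1/2}$ for $l\le l'$, and (A.15) holds again.

*Step 4: the lower bounds.* For a small constant $\varepsilon>0$, the first bound in (A.15) shows that
$$\mu=\mu_0+\varepsilon\delta\sum_{l\in\mathcal I}\mathbf 1\{(X,h_l)_k>0\}\,w_l\nu_l$$
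is non-negative. It has the same mass as $\mu_0$, so $\mu\in\mathcal M$. The estimator $\hat\mu_k$ maximizes
$$G(\mu')=2(X,\mathbf S\mu'-\mathbf S\mu_0)_k-|\mathbf S\mu'-\mathbf S\mu_0|_k^2$$
over $\mu'\in\mathcal M$. The positive part of $(X,h_l)_k$ has mean $\sigma\delta|h_l|_k/\sqrt{2\pi}$. So (A.15) gives $\mathbb EG(\mu)\ge(c\varepsilon-C\varepsilon^2)\delta^2\,\#\mathcal I$. We fix $\varepsilon$ small and use (A.6) and (A.13) to obtain
$$c\delta^2\ell_k\le\mathbb EG(\hat\mu_k)\le C\delta\sqrt{\ell_k}\,\big(\sqrt{R_k(\mu_0)}+\delta\big)+C\delta^2.$$
Since $\ell_k\to\infty$, it follows that $R_k(\mu_0)\ge c\delta^2\ell_k$ for large $k$. $\square$

**Proof of Corollary 2.** Let $A\subset S^{d-1}$ be closed, let $0<\varepsilon\le1$, and let $A^\varepsilon$ be the Euclidean $\varepsilon$-neighbourhood of $A$. Mollification gives a smooth $F$ with $\mathbf 1_A\le F\le\mathbf 1_{A^\varepsilon}$ and $\|F\|_{H^d}\le C\varepsilon^{-d}$. By Lemma 2,
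$$\hat\mu_k(A)\le\mu_0(A^\varepsilon)+C\varepsilon^{-d}(d_k+\delta),$$
and the same holds with the two measures interchanged. Hence $d_P(\hat\mu_k,\mu_0)\le C(d_k+\delta)^{1/(d+1)}$ as soon as $d_k+\delta\le1$. Theorem 1 completes the proof. $\square$
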